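# A short proof that extracting elite pairwise constraints is NP-hard

Claude

*Autonomous unpublished manuscript*

**Keywords:** Semi-supervised clustering; Elite pairwise constraints; k-medoids; NP-hardness

## Abstract

In medoid-based clustering, two instances form an elite must-link (EML) if every optimal partition keeps them together, and an elite cannot-link (ECL) if every optimal partition separates them. Jiang, Ren, Xuan and Wu showed that computing either set of constraints is NP-hard when the number of clusters is part of the input. Their proof uses an exponentially fine perturbation of the distances, three lemmas, and the NP-hardness of clustering. In this paper, we derive both results from one short lemma. We add two instances to a graph, and show that they form an ECL if the graph has a dominating set of a prescribed size and an EML otherwise. The only external fact used is the NP-completeness of Dominating Set. The proof also applies to binary vectors of unrestricted dimension, under the cosine distance or any Minkowski distance of fixed finite order.

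## 1. Introduction

Semi-supervised clustering uses side information to guide the partitioning of a data set. This information often consists of must-links and cannot-links, which require two instances to share a cluster or to lie in different clusters [1]. Since links from different sources may be inconsistent, Jiang et al. [2] proposed using the links that hold in all optimal partitions, which they called elite must-links (EML) and elite cannot-links (ECL). Their main theorem states that computing the set of EML constraints is NP-hard, and its corollary states the same for ECL constraints [2, Theorem 1 and Corollary 2].

In this paper, we prove these results by looking at a single pair. A small example shows the mechanism. Take a path $v_1v_2v_3$, with distance 1 between adjacent vertices and 3 between nonadjacent ones. Add two instances $a,b$ at distance 2 from each other and at least 3 from every vertex, and ask for three clusters. The optimal partition is $\{v_1,v_2,v_3\},\{a\},\{b\}$. Now delete the edge $v_2v_3$. Giving $v_3$ its own cluster saves 3, while merging $a$ and $b$ costs only 2, and the optimal partition becomes $\{v_1,v_2\},\{v_3\},\{a,b\}$. Thus the pair $a,b$ records whether one vertex dominates the graph.

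First, we extend this example to arbitrary graphs. One lemma then gives both hardness results, without making the optimal partition unique and without assuming that clustering is hard.

Second, we observe that the proof depends only on the order of the distances. The results therefore carry over to binary vectors of unrestricted dimension under the Euclidean, city-block, finite-order Minkowski and cosine distances. This step is not needed for the original theorem.

Section 2 reviews related work, and Section 3 fixes the notation. Section 4 contains the proofs, and Section 5 concludes.

## 2. Related work

Jiang et al. [2] gave the only earlier proof of the theorem that we know. They scale the distances to integers and add $2^{-(in+j)}$ to the distance between the $i$th and $j$th of the $n$ instances, for $i<j$. Three lemmas show that the perturbed data set has a unique optimal partition, that this partition is optimal for the original data set, and that it can be rebuilt from the elite constraints. The theorem then follows from the NP-hardness of clustering, which they cite. This reconstruction of an optimal partition is not part of the theorem's statement, and our proof does not use or reproduce it.

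Kariv and Hakimi [3] derived the NP-hardness of the $p$-median problem from domination. Fomin et al. [4, Section 4] give a recent account of the reduction: in a graph on $m$ vertices, $t$ centers have total cost $m-t$ exactly when they form a dominating set. Case 1 of our lemma uses this classical count.

Kilby et al. [5] proved hardness results for the backbone of the traveling salesperson problem, that is, the edges common to all optimal tours. Bouquet et al. [6] characterized the vertices that lie in all minimum dominating sets, and Farhan et al. [7] showed that recognizing such vertices is coNP-hard.

Encoding a hard question in one feature shared by all optimal solutions is thus a familiar idea, although we use none of the results of [5–7]. Our contribution is the two-instance construction below, which handles EML and ECL constraints together.

## 3. Notations

We use the model of [2]. The input consists of a data set $X$ of $n$ instances, a symmetric nonnegative distance function $d$ with $d(x,x)=0$, and an integer $k$ with $1\le k\le n$. The triangle inequality is not required.

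A *$k$-partition* $C=\{C_1,\dots,C_k\}$ divides $X$ into $k$ disjoint nonempty clusters. In each cluster we fix a *medoid* $\mu_i\in C_i$, an instance minimizing the total distance to the members of $C_i$. An instance $x\in C_i$ *pays* $d(x,\mu_i)$, and the criterion function is the total payment

$$J(X,C)=\sum_{i=1}^{k}\sum_{x\in C_i}d(x,\mu_i).$$

A $k$-partition is *optimal* if it minimizes $J$. The set $EM(X)$ of EML constraints consists of the pairs that share a cluster in every optimal $k$-partition. The set $EC(X)$ of ECL constraints consists of the pairs that share a cluster in none.

Two facts follow directly from the definitions.

**(I)** Computing the payments with any one *representative* from each cluster in place of its medoid gives an upper bound on $J(X,C)$.

**(II)** In an optimal $k$-partition, every non-medoid lies in the cluster of a nearest medoid. Otherwise, moving it to such a cluster would decrease $J$, by (I).

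In a graph $G=(V,E)$, a set $D\subseteq V$ *dominates* its members and their neighbors. It is a *dominating set* if it dominates all of $V$. Given $G$ and an integer $1\le t\le |V|$, it is NP-complete to decide whether $G$ has a dominating set of size at most $t$ [8, Problem GT2]. Since supersets of dominating sets are dominating, we may ask for size exactly $t$.

## 4. Hardness of elite pairwise constraints

Given a graph $G$ on $V=\{v_1,\dots,v_m\}$ and an integer $1\le t\le m$, let $X=V\cup\{a,b\}$, where $a$ and $b$ are new instances, and let $k=t+2$. Define the distances between distinct instances by

$$
d(v_i,v_j)=\begin{cases}1&\text{if } v_iv_j \text{ is an edge},\\ 3&\text{otherwise},\end{cases}
\qquad d(a,b)=2,\qquad d(a,v_i)=d(b,v_i)=i+2 .
$$

**Lemma 1.** *If $G$ has a dominating set of size $t$, then $\{a,b\}\in EC(X)$. Otherwise, $\{a,b\}\in EM(X)$.*

**Proof.** Let $C$ be any optimal $k$-partition.

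*Case 1: $G$ has a dominating set $D$ of size $t$.*

Take $D\cup\{a,b\}$ as representatives, and assign each other vertex to a neighbor in $D$. By (I) and optimality, $J(X,C)\le m-t$. Each of the $m-t$ non-medoids of $C$ pays at least 1, so each pays exactly 1. No instance is at distance 1 from $a$ or $b$. Hence both are medoids, and $C$ separates them.

*Case 2: $G$ has no dominating set of size $t$.*

Suppose that $a$ and $b$ are both medoids. The other $t$ medoids fail to dominate some vertex $v$, which therefore pays at least 3. Give $v$ its own cluster, and merge the clusters of $a$ and $b$ with $a$ as representative. There are still $k$ clusters. Now $v$ saves at least 3 and $b$ pays 2. No other payment changes, since every vertex is equally far from $a$ and $b$. By (I), this contradicts optimality.

So one of the two, say $b$, is not a medoid. If $a$ is a medoid, it is the unique nearest medoid to $b$. If not, the medoid $v_i$ of least index is the unique nearest medoid to both $a$ and $b$. Either way, $C$ keeps them together, by (II). □

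**Theorem 1.** *Computing $EM(X)$ from $X$, $d$ and $k$ is NP-hard.*

**Proof.** The construction takes polynomial time. By Lemma 1, $G$ has a dominating set of size $t$ if and only if $\{a,b\}\notin EM(X)$. □

**Corollary 2.** *Computing $EC(X)$ from $X$, $d$ and $k$ is NP-hard.*

**Proof.** By Lemma 1, $G$ has a dominating set of size $t$ if and only if $\{a,b\}\in EC(X)$. □

This completes the proof of the two results of [2]. The next corollary shows that they do not depend on the freedom to choose an arbitrary distance function. It uses the standard device of representing instances by incidence vectors.

**Corollary 3.** *Theorem 1 and Corollary 2 remain true when the instances are binary vectors whose dimension is part of the input, under the Minkowski distance of any fixed order $1\le p<\infty$ or under the cosine distance $1-\langle x,y\rangle/(\|x\|_2\|y\|_2)$.*

**Proof.** In our construction $n=m+2$, and the distances between distinct instances lie in $\{1,\dots,n\}$. Let $f$ be positive and strictly increasing on this set. Lemma 1 still holds when each such distance $d(x,y)$ is replaced by $f(d(x,y))$. In its proof, the distances $1,2,3$ become $f(1)<f(2)<f(3)$, and the bound on $J$ becomes $(m-t)f(1)$.

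For each pair $\{x,y\}$ of distinct instances, create $n-d(x,y)$ coordinates equal to 1 on $x$ and $y$ and to 0 on all other instances. Each vector then has fewer than $n^2$ ones. Add coordinates equal to 1 on a single instance until every vector has exactly $n^2$ ones. This takes polynomial time and at most $n^3$ coordinates.

Distinct vectors satisfy $\langle x,y\rangle=n-d(x,y)$, so their Minkowski and cosine distances are

$$\bigl(2(n^2-n+d(x,y))\bigr)^{1/p}\qquad\text{and}\qquad \frac{n^2-n+d(x,y)}{n^2},$$

respectively. Both are positive, strictly increasing functions of $d(x,y)$. □

## 5. Conclusions

In this paper, we proved the NP-hardness of computing EML and ECL constraints by adding two instances to a graph and making one exchange between clusters. The proof shows that the difficulty is already present in one specified pair, even when that pair is promised to be either an EML or an ECL.

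The number of clusters must be allowed to grow, since for fixed $k$ all choices of medoids can be enumerated in polynomial time. Corollary 3 also lets the dimension grow. A natural next step is to look for an equally short proof in fixed dimension, or for clusters represented by their means.
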